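\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\df}[1]{\textbf{\textit{#1}}}
\newcommand{\os}{\emptyset}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kpref}{\trianglerighteq}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Intersections of Closure Operators:\\ A Short Proof and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the representation theorem of Hamze Bajgiran and Echenique (2022), which determines when a closure operator is the intersection of a given nonempty family of closure operators. The proof consists of two chains of inclusions. It uses only the definition of a closure operator, and holds for infinite sets and families. For finite sets, we deduce their complexity formulas for nontrivial operators with the help of Dilworth's theorem, and we obtain their additive representation of preferences over menus from a single recursion.
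\end{abstract}

\section{Introduction}

We consider the problem of assembling a closure operator from simpler ones. A closure operator sends each set of objects to the smallest class that contains it. Suppose, for example, that there are three pictures $a$, $b$ and $c$. One test recognizes that $a$ and $b$ show trees, and another that $b$ and $c$ show rivers. The first test places $b$ in the class $\{a,b\}$, and the second in $\{b,c\}$. Together they place it in $\{b\}$, a class that neither test has by itself. Combining the tests amounts to intersecting their operators.

The same operation appears in choice over menus. An agent who knows her tastes gains nothing from new options that are no better than the best one she has. An agent who entertains several possible tastes gains nothing when this is true under each of them. Her operator is the intersection of those given by the separate tastes.

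Hamze Bajgiran and Echenique (2022), henceforth HE, base a theory of complexity on this operation. Their main theorem says that the intersection of closure operators $g_i$ is a closure operator, and that it equals a given closure operator $f$ exactly when two conditions hold. The first is that the closed sets of each $g_i$ are closed for $f$. The second is that the $g_i$ separate every closed set of $f$ from every point outside it.

Our proof rests on the observation that sufficiency can be read from one line:
\[
f(A)\subseteq\bigcap_i f(g_i(A))=\bigcap_i g_i(A)\subseteq\bigcap_i g_i(f(A))\subseteq f(A).
\]
The equality comes from the first condition, the last inclusion comes from the second, and the other two inclusions hold for all closure operators. One more line shows that the intersection is a closure operator and that the conditions are necessary. No lemma about closed sets is needed, and finiteness plays no part. The argument also repairs a reversed inclusion in HE's proof of sufficiency (see Section~\ref{sec:discussion}).

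We then turn to two further results of HE, both for finite sets. We derive their formulas for the number of weak orders, and of binary classifiers, needed to generate a nontrivial operator. We also prove their additive representation for a complete and transitive preference over menus that is indifferent between each menu and its closure. That proof does without the M\"obius function, and uses at most one state for each closed set.

\section{Literature Review}

Theorem~\ref{thm:rep}, Proposition~\ref{prop:complexity} and Theorem~\ref{thm:menus} below correspond to Theorem~5, Proposition~6 and Theorem~9 in the arXiv version of HE. The results are theirs, up to the small changes that we point out. They build on the representations by linear orders in Richter and Rubinstein (2015) and by weak orders in Chambers, Miller, and Yenmez (2020).

The order structure of closure operators goes back at least to Ward (1942), to whom HE credit their first condition. It is classical that an intersection of closure operators is a closure operator, and our verification of this is the usual one. The first half of the line displayed above is the standard reason why an operator with more closed sets has smaller closures.

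The only written proof of the full theorem that we know is HE's. One can also derive it from the theory of closure systems, surveyed by Caspard and Monjardet (2003) and Wild (2017, Section~2.1). That route shows that closed sets are stable under intersection, recovers an operator from its closed sets, and identifies the closed sets of $\bigcap_i g_i$ as the intersections of closed sets of the $g_i$. Our argument omits all three steps. Its ingredients are standard, and our contribution is the shorter arrangement.

The role of meet-irreducible closed sets as generators is also classical (see Wild, 2017), as is the device of taking a maximal closed set that omits a point. For convex geometries, Edelman and Saks (1988) showed that the least number of generating linear orders is the width of the poset of meet-irreducibles. They rely, as do HE and we, on Dilworth (1950).

Additive representations of preferences over menus originate with Kreps (1979), who also assigns weights to closed menus recursively. Dekel, Lipman, and Rustichini (2001) allow negative states for menus of lotteries, and Gorno (2016) obtains a representation of that form for any preference over the menus of a finite set. The weights in our proof are the M\"obius coefficients used by HE, and in a related setting by Nehring (1999). We use only the recursion that defines them.

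\section{Model and preliminaries}

\subsection{Preliminary definitions and notational conventions}

We write $2^X$ for the power set of a set $X$, and $\one_C$ for the indicator of $C\subseteq X$. A complete and transitive relation is called a \df{weak order}. In a partially ordered set, a \df{chain} is a subset whose elements are pairwise comparable, and an \df{antichain} is one whose distinct elements are pairwise incomparable. The \df{width} of a finite partially ordered set is the size of its largest antichain. Families of sets are ordered by inclusion.

\subsection{Closure operators}

\begin{definition}
A map $f:2^X\to2^X$ with $f(\os)=\os$ is a \df{closure operator} if it is \df{extensive} ($A\subseteq f(A)$), \df{monotone} ($f(A)\subseteq f(B)$ whenever $A\subseteq B$) and \df{idempotent} ($f(f(A))=f(A)$). Its fixed points are called \df{closed}, and $S(f)$ is the family of all of them.
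\end{definition}

Thus $\os$, $X$ and every set $f(A)$ belong to $S(f)$. Two kinds of closure operators serve as building blocks. Both send $\os$ to $\os$, so we describe them for nonempty $A$.
\begin{enumerate}
\item For $C\subseteq X$, the \df{binary classifier} $f_C$ sends $A$ to $C$ if $A\subseteq C$, and to $X$ otherwise. Its closed sets are $\os$, $C$ and $X$. We call $f_X$ the \df{trivial} operator.
\item For finite $X$ and $u:X\to\mathbb{R}$, the \df{strategically rational} operator $f_u$ sends $A$ to $\{x\in X:u(x)\le\max_{a\in A}u(a)\}$. It depends only on the weak order that $u$ represents.
\end{enumerate}

\section{A general representation of closure operators}

A nonempty family $(g_i)_{i\in I}$ of closure operators \df{generates} the map $f$ if $f(A)=\bigcap_{i\in I}g_i(A)$ for every $A\subseteq X$. HE state the following theorem for finite $X$ and $I$.

\begin{theorem}\label{thm:rep}
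Let $X$ be any set, and $(g_i)_{i\in I}$ a nonempty family of closure operators on $X$. The map that the family generates is a closure operator. A given closure operator $f$ on $X$ is generated by the family if and only if
\begin{enumerate}
\item $S(g_i)\subseteq S(f)$ for every $i\in I$; and
\item for every $A\in S(f)$ and $x\in X\setminus A$, there is $i\in I$ with $x\notin g_i(A)$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proofrep}. Notice that condition~2 says precisely that $\bigcap_i g_i(A)\subseteq A$ for every $A\in S(f)$. We use it in this form.

\section{Complexity of operators}

From here on, $X$ is finite and nonempty. HE measure the complexity of a closure operator $f$ in two ways.
\begin{itemize}
\item Its \df{minimum number of weak orders} (MNWO) is the least $k\ge1$ such that $k$ strategically rational operators generate $f$.
\item Its \df{minimum number of binary classifiers} (MNBC) is the least $k\ge1$ such that $k$ binary classifiers generate $f$.
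\end{itemize}
Let $P(f)$ consist of the closed sets that cannot be written as the intersection of a nonempty family of strictly larger closed sets. In particular $X\in P(f)$. Put $B(f)=P(f)\setminus\{\os,X\}$.

\begin{proposition}\label{prop:complexity}
Let $f$ be a closure operator on a finite nonempty set. Its MNWO is the width of $P(f)$. Its MNBC is $|B(f)|$ if $f$ is nontrivial, and $1$ if $f$ is trivial.
\end{proposition}

\begin{remark}
HE do not single out the trivial operator, for which $B(f)$ is empty. Their formula $|B(f)|$ covers this case too if the empty family of classifiers is taken to generate the trivial operator.
\end{remark}

\section{Application: Choice over menus}

A \df{menu} is a subset of $X$. A weak order $\kpref$ on $2^X$ \df{respects} a closure operator $f$ if it is indifferent between $A$ and $f(A)$ for every menu $A$. Our utilities will be nonnegative, and we take a maximum over the empty menu to be zero.

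\begin{theorem}\label{thm:menus}
Let $f$ be a closure operator on a finite nonempty set $X$, and let $\kpref$ be a weak order on $2^X$ that respects $f$. There are disjoint sets of states $S^+$ and $S^-$, with $|S^+|+|S^-|\le|S(f)|-1$, and a function $U:X\times(S^+\cup S^-)\to[0,\infty)$, such that $\kpref$ is represented by
\[
A\mapsto\sum_{s\in S^+}\max_{a\in A}U(a,s)-\sum_{s\in S^-}\max_{a\in A}U(a,s).
\]
\end{theorem}

HE's bound is $2(|S(f)|-1)$. They provide a positive and a negative state for each nonempty closed set, but one state in each pair has zero utility and can be dropped.

\section{Discussion}\label{sec:discussion}

Each condition in Theorem~\ref{thm:rep} supplies one half of the desired equality. The first gives $f(A)\subseteq\bigcap_i g_i(A)$, and the second gives the opposite inclusion. The proof of sufficiency in the arXiv version of HE instead infers $g_i(A)\subseteq f(A)$ from the first condition, and does not invoke the second. A small example shows that this inference fails and that both conditions are needed.

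\begin{example}
Let $X=\{a,b\}$, let $f$ be the identity, and take $g_1=f_{\{a\}}$ and $g_2=f_{\{b\}}$. Both conditions hold, yet $g_1(\{b\})=X$ is not contained in $f(\{b\})$. The operator $g_1$ alone satisfies condition~1 and does not generate $f$. In the other direction, the identity alone satisfies condition~2 for the trivial operator and does not generate it.
\end{example}

The use of Dilworth's theorem in Proposition~\ref{prop:complexity} is natural, because every finite nonempty partially ordered set $Q$ occurs there. Let $f$ send each subset of $Q$ to the set of elements lying weakly below one of its members. Then $P(f)$ consists of $Q$ and the sets $\{p\in Q:p\not\ge q\}$ for $q\in Q$, so it is a copy of $Q$ with a largest element added. Appendix~\ref{app:dilworth} recalls a proof of Dilworth's theorem, which makes the paper self-contained.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:rep}}\label{sec:proofrep}

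Suppose that $f(A)=\bigcap_i g_i(A)$ for all $A$. Then $f$ is extensive, is monotone and fixes $\os$, because each $g_i$ has these properties. Since $f$ is monotone and $f(B)\subseteq g_i(B)$ for all $B$,
\begin{equation}\label{eq:first}
f(f(A))\subseteq f(g_i(A))\subseteq g_i(g_i(A))=g_i(A).
\end{equation}
Intersecting over $i$ gives $f(f(A))\subseteq f(A)$, so $f$ is a closure operator. If $g_i(A)=A$, then \eqref{eq:first} gives $f(A)\subseteq A$, whence condition~1. If $f(A)=A$, then $\bigcap_i g_i(A)=A$, whence condition~2.

Conversely, let $f$ be a closure operator that satisfies both conditions. For every $A$,
\begin{equation}\label{eq:second}
f(A)\subseteq\bigcap_i f(g_i(A))=\bigcap_i g_i(A)\subseteq\bigcap_i g_i(f(A))\subseteq f(A).
\end{equation}
The first two inclusions follow by monotonicity from $A\subseteq g_i(A)$ and $A\subseteq f(A)$. The equality is condition~1 at $g_i(A)\in S(g_i)$, and the last inclusion is condition~2 at $f(A)\in S(f)$. So all terms of \eqref{eq:second} are equal. \qed

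\subsection{Proof of Proposition~\ref{prop:complexity}}

We first show that closure operators $g_1,\dots,g_k$, with $k\ge1$, generate $f$ if and only if
\begin{equation}\label{eq:cover}
P(f)\subseteq\bigcup_i S(g_i)\subseteq S(f).
\end{equation}
The right inclusion is condition~1 of Theorem~\ref{thm:rep}, so we may assume it. If the $g_i$ generate $f$, then each $C\in P(f)$ is the intersection of the $f$-closed sets $g_i(C)$, and hence equals one of them. This is the left inclusion.

Conversely, assume the left inclusion, and take $A\in S(f)$ and $x\notin A$. Let $C$ be maximal among the $f$-closed sets that contain $A$ and omit $x$. Every strictly larger $f$-closed set contains $x$, so $C\in P(f)$. Then $C\in S(g_i)$ for some $i$, and $g_i(A)\subseteq g_i(C)=C$ omits $x$. This is condition~2.

By \eqref{eq:cover}, binary classifiers $f_{C_1},\dots,f_{C_k}$ generate $f$ exactly when $C_1,\dots,C_k$ are $f$-closed and include every member of $B(f)$. The least such $k$ is $|B(f)|$, unless $B(f)$ is empty. That happens exactly when $f_X$ alone generates $f$, that is, when $f$ is trivial.

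Finally, the families $S(f_u)$ are exactly the chains in $2^X$ that contain $\os$ and $X$. Indeed, $S(f_u)$ consists of $\os$ and the nested sets $\{x:u(x)\le u(a)\}$ for $a\in X$. A chain $\os=C_0\subsetneq\dots\subsetneq C_m=X$ is obtained by setting $u=j$ on $C_j\setminus C_{j-1}$. Since $\os$ and $X$ can be added to any chain, \eqref{eq:cover} shows that the MNWO is the least number of chains that cover $P(f)$. By Dilworth's theorem, this is the width of $P(f)$. \qed

\subsection{Proof of Theorem~\ref{thm:menus}}

Let $V(A)$ be the number of menus $B$ with $A\kpref B$. Then $V$ represents $\kpref$, and $V(A)=V(f(A))$. Starting at $X$ and working downward, choose numbers $w(D)$, for $D\in S(f)$, so that
\begin{equation}\label{eq:weights}
V(A)=\sum_{D\in S(f),\ D\supseteq A}w(D)
\end{equation}
for every closed $A$. This is possible because the equation for $A$ determines $w(A)$ from the weights of strictly larger sets. A closed set contains a menu $A$ if and only if it contains $f(A)$, so \eqref{eq:weights} holds for all menus.

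Now $\max_{a\in A}\one_{X\setminus D}(a)$ is $0$ if $A\subseteq D$, and $1$ otherwise. Subtracting from \eqref{eq:weights} its instance at the empty menu therefore gives
\[
V(A)-V(\os)=-\sum_{D\in S(f)\setminus\{X\}}w(D)\,\max_{a\in A}\one_{X\setminus D}(a).
\]
Let $S^+$ and $S^-$ consist of the closed sets $D\ne X$ with $w(D)<0$ and $w(D)>0$, respectively, and put $U(a,D)=|w(D)|\,\one_{X\setminus D}(a)$. The right side is then the function in the statement, and the left side represents $\kpref$. \qed

\appendix

\section{Appendix}
\subsection{Dilworth's theorem}\label{app:dilworth}

The following result is used only for the MNWO formula. The proof is that of Perles (1963) and Tverberg (1967).

\begin{theorem}[Dilworth, 1950]
The least number of chains that cover a finite partially ordered set $Q$ is its width $k$.
\end{theorem}

\begin{proof}
A chain meets an antichain at most once, so at least $k$ chains are needed. We show that $k$ suffice by induction on $|Q|$, the empty case being clear. Choose a minimal element $m$ and a maximal element $M\ge m$. If $Q\setminus\{m,M\}$ has width less than $k$, cover it by induction and add the chain $\{m,M\}$.

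Otherwise, some antichain $Z$ of size $k$ avoids $m$ and $M$. Let $Q^-$ and $Q^+$ be the sets of elements weakly below, and weakly above, some member of $Z$. Their union is $Q$, since $Z$ cannot be enlarged. Both are proper subsets, since $M\notin Q^-$ and $m\notin Q^+$. By induction each is covered by $k$ chains, one through each $z\in Z$. As $Z$ is an antichain, $z$ is the top of its chain in $Q^-$ and the bottom of its chain in $Q^+$. Joining the two chains at each $z$ covers $Q$ by $k$ chains.
\end{proof}

\end{document}
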